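# Batch random access codes and the number of PR boxes they need

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n-1$ PR boxes and one bit of communication, Bob can learn any one of Alice's $n$ bits, and fewer boxes do not suffice. We ask how many boxes let him learn any $t$ of the bits, without error, from a message of only $t$ bits. Repetition uses $t(n-1)$ boxes. We show that $n+O(t\log(n/t))$ suffice for $t\le n/2$, and that $n-1$ are necessary for $t\le n/3$. For every fixed $t\ge7$ the answer is $n+\Theta(\log n)$. These lower bounds hold for arbitrary adaptive wirings. Two bits are cheaper: $n+O(\sqrt{\log n})$ boxes suffice, and the order of the second term is optimal when Alice's wiring is linear. The growing surcharge over $n$ disappears if a constant probability of failure is allowed, or if bits are replaced by $d$its with $d\ge n$ prime.

## I. Introduction

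The Popescu-Rohrlich (PR) box [1] is a no-signaling resource that violates the CHSH inequality maximally. One of its striking uses is the $(n\to1)$ random access code (RAC), in which Alice holds $n$ bits, sends one, and Bob recovers whichever he chooses. PR boxes win this task with certainty [2, 3], which the principle of information causality [3] forbids.

Grudka et al. [4] studied this as a matter of inter-convertibility. They showed that a PR box is equivalent to a no-signaling $(2\to1)$ racbox (RB), a box that becomes a RAC when given one bit of communication. Chaturvedi, Horodecki and Pawłowski [5] extended the equivalence to $n$ inputs and to suitable RBs for $d$its. They also counted the building blocks: the $(n\to1)$ RAC takes exactly $n-1$ PR boxes. They read this count as the cost of a hacking attack, in which devices leak one bit and Eve chooses which key bit she learns.

An eavesdropper who can leak $t$ bits would like to choose $t$ key bits. Must the devices then hide $t$ times as many boxes? Tasks in which Bob asks for several symbols are mentioned in [4], but we know of no determination of their cost.

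The paper has two parts. The first treats bits. Let $K(n,t)$ be the number of PR boxes that let Bob learn any $t$ bits without error from a $t$-bit message. We prove the following.

- $K(n,t)=(1+o(1))n$ whenever $t=o(n)$. To leading order, $t$ bits cost no more than one.
- $K(n,t)=n+\Theta(\log n)$ for every fixed $t\ge7$, with no restriction on the wirings.
- $K(n,2)\le n+O(\sqrt{\log n})$, with a matching lower bound when Alice's wiring is linear.

The second part treats $d$its. For prime $d$ and fixed $t\ge7$, the surcharge is of order $\log n/\log d$, up to an additive constant.

The closest earlier lower bounds concern oblivious transfer (OT). They give $n-1$ calls to 1-out-of-2 OT for one bit [6], and $n-t$ calls for $t$ bits [7, Corollary 3]. The bound $n-t$ also follows here from replacing each box by a bit of communication [8]. Bounds that allow free communication between honest-but-curious parties cannot exceed $n$, since one call per bit then suffices. Our logarithmic bound therefore has to exploit the short message.

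On the constructive side, van Dam's distributed computation [2], applied to a concentrator network [9], gives $O(n)$ boxes. We reach leading constant one by syndrome compression, a standard idea that is also used in private search [10]. The word "batch" comes from batch codes [11], which address the analogous question for storage.

## II. The case of bits

We first define the task and describe the structure of any protocol that wins it. Arithmetic on bits is modulo 2, and logarithms are binary unless a base is shown.

### Batch $(n\to t)$ RAC, wirings and records

In a **batch $(n\to t)$ RAC**, Alice receives $a\in\{0,1\}^n$ and Bob receives a set $S$ of $t$ positions. Alice sends $m\in\{0,1\}^t$, and Bob must output $a_S$. No-signaling rules out a shorter message.

The parties share $k$ PR boxes. In box $j$, Alice inputs $x_j$ and obtains a uniform bit $A_j$. Bob inputs $y_j$ and obtains $A_j+x_jy_j$. Each party may choose the next box and its input using everything seen so far. We write $K(n,t)$ for the least $k$ with which they win with certainty.

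We may assume that Alice finishes before sending, that Bob starts after receiving, and that both use every box. A protocol that never fails remains correct when its shared and private randomness is fixed, so we take it to be deterministic.

Alice's wiring is **linear** if she uses the boxes in a fixed order, and her inputs and message are linear functions of $a$ and of the outputs already obtained. Bob remains unrestricted. The concatenation and addition protocols of [3, 5] are linear, as are all protocols in this section.

For each $a$, Alice has $2^k$ *runs*, one for each sequence of outputs. The *record* of a run is
$$\lambda=(\lambda_j^0,\lambda_j^1)_{j\le k},\qquad \lambda_j^y=A_j+x_jy .$$
We call $\lambda_j^0$ and $\lambda_j^1$ the *ports* of box $j$. Given $S$ and $m$, Bob's wiring is a decision tree $T_{S,m}$ that reads exactly one port of each box. Its $2^k$ leaves partition $\{0,1\}^{2k}$.

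**Lemma 1.** *Two different runs on the same $a$ differ in both ports of some box. Consequently every leaf of every $T_{S,m}$ contains the record of exactly one run on $a$.*

*Proof.* At the first step where the runs differ, Alice uses the same box with the same input and gets different outputs. Both ports of that box differ, so the records lie in different leaves. There are as many runs as leaves. ∎

Let $\Lambda_m$ be the set of records of runs with message $m$. The pair $(\lambda,m)$ determines Bob's answer for every $S$, so it determines $a$. Hence
$$\sum_m|\Lambda_m|=2^{n+k},\tag{1}$$
and in particular $k\ge n-t$.

The next lemma extends the "anti-RAC" argument of [4, 5], by which a wrong message forces a wrong answer.

**Lemma 2.** *If runs on $a\ne a'$ have the same record, then $a$ and $a'$ differ in at least $n-t+1$ positions.*

*Proof.* Otherwise $a_S=a'_S$ for some $S$. A *view* is a message $m$ together with a leaf of $T_{S,m}$. There are $2^{t+k}$ views, each labeled by Bob's answer. By Lemma 1, the runs on any input $b$ produce $2^k$ different views, all labeled $b_S$. There are $2^t$ labels, so these are all the views labeled $b_S$.

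Let $(\lambda,m)$ and $(\lambda,m')$ be the records and messages of the two runs. The view of the first is labeled $a'_S$. It is therefore also produced by a run on $a'$ that has message $m$ and whose record shares a leaf of $T_{S,m}$ with $\lambda$. By Lemma 1 this is the second run. Thus $m=m'$, and so $a=a'$. ∎

### Relationships

A *shared bit* is the sum of a bit held by Alice and a bit held by Bob. Alice's inputs are shared bits in which Bob's part is zero. We use three operations from [2].

- Adding shared bits is free.
- *Opening* a shared bit, so that Bob learns it, costs one bit of communication (c-bit).
- A *gate* multiplies a shared bit $u_A+u_B$ by a bit $y$ known to Bob, and costs one PR box. The parties input $u_A$ and $y$, and Bob adds $yu_B$ to his output.

**Resource Inequality 1.** *For $1\le t\le n/2$,*
$$\big(n+O(t\log(n/t))\big)\ \text{PR}+t\ \text{c-bits}\ \ge\ \text{batch }(n\to t)\text{ RAC}.$$
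*For fixed $t\ge2$, $n+\lfloor t/2\rfloor\log n+O(\log\log n)$ boxes suffice.*

*Proof.* A *selector* is a circuit of sums and gates with $n$ shared inputs and $t$ outputs, with the following property. For any $t$ inputs, Bob can set the gates so that the outputs are an invertible linear function of those inputs. Let $g(n,t)$ be the least number of gates in a selector. Opening the outputs shows that $K\le g$.

For all $t\le n$ there is an acyclic graph with $n$ inputs, $t$ outputs and $O(n)$ edges, in which any $t$ inputs are joined to the outputs by vertex-disjoint paths [9]. A gate on each edge and a sum at each non-input vertex give $g(n,t)=O(n)$.

Now let $H$ be an $r\times n$ binary matrix in which any $t$ columns are independent. Gate each $a_i$, with $y_i=1$ exactly for $i\in S$, and apply $H$. The result is the shared vector $H_Sa_S$, where $H_S$ consists of the columns in $S$. Some $t$ rows of $H_S$ form an invertible matrix, and Bob selects those coordinates. Hence
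$$g(n,t)\le n+g(r,t).\tag{2}$$

Choosing columns greedily gives such an $H$ with $r=\lceil t\log(3n/t)\rceil$, which proves the first claim. Shortened BCH codes give $r\le\lfloor t/2\rfloor\lceil\log(n+1)\rceil+1$ [12]. For fixed $t$ the first claim gives $g(r,t)\le r+O(\log r)$, and the second claim follows. ∎

If failure is allowed, the surcharge no longer depends on $n$ or $t$.

**Resource Inequality 2.** *Let $1\le t\le n$ and $0<\epsilon<1$. With shared randomness, $n+\lceil6\log(1/\epsilon)\rceil$ PR boxes and $t$ c-bits win the batch $(n\to t)$ RAC, except with probability at most $\epsilon$ on each input. Bob knows when they fail.*

*Proof.* Let $z=(y_ia_i)_i$ be gated as above, and put $s=\lceil6\log(1/\epsilon)\rceil$. The parties draw a uniform $t\times n$ matrix $H$ and uniform vectors $f_l\in\mathbb F_2^t$, $h_l\in\mathbb F_2^n$ for $l\le s$. With $s$ further gates $\eta_l$, they compute and open
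$$Hz+\sum_l\eta_l\,f_l\langle h_l,z\rangle=Ma_S .$$

The $t\times t$ matrix $M$ arises from $H_S$ by $s$ optional rank-one updates. Bob accepts each in turn if it raises the rank. The expected number of nonzero kernel vectors of $H_S$ is below 1. At corank $c\ge1$, an update raises the rank with probability $(1-2^{-c})^2\ge1/4$, and then at least halves that number. So $M$ is singular with probability at most $(7/8)^s\le\epsilon$. ∎

*Tightness of Resource Inequality 1.* Bob might hope to do better than $n-1$, since he receives a longer message. The following theorem limits the possible gain.

**Theorem 1.** *For arbitrary wirings,*
$$K(n,t)\ge n-1\quad\text{if }t\le n/3,\qquad K(n,t)\ge n-\log(n/2+1)\quad\text{if }t\le n/2 .$$

*Proof.* There are $2^{n+k}$ runs and $4^k$ possible records. So some record is shared by $N\ge2^{n-k}$ runs, necessarily on different inputs. By Lemma 2 these inputs form a code of distance at least $\Delta=n-t+1$.

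We now use Plotkin's argument [12]. The pairwise distances of three binary words sum to at most $2n$, so $t\le n/3$ forces $N\le2$. In general $\binom N2\Delta\le nN^2/4$. For $t\le n/2$ this gives $N\le2\Delta/(2\Delta-n)\le n/2+1$. ∎

Our main lower bound shows that the logarithmic surcharge is also unavoidable.

**Theorem 2.** *Let $7\le t<n$ and $L=\lfloor(t+1)/4\rfloor$. For arbitrary wirings,*
$$K(n,t)\ \ge\ n-t-2+\frac12\Big(1-\frac1L\Big)\log(n-t).$$
*Hence $K(n,t)=n+\Theta(\log n)$ for every fixed $t\ge7$.*

The proof is in Appendix A. With too few boxes, some $\Lambda_m$ is dense. A dense set contains a small configuration of records that no adaptive use of the boxes can tell apart.

### PR boxes as building blocks for the batch $(n\to2)$ RAC

For $t=2$, the matrix in (2) needs distinct columns, and hence at least $\log n$ rows. This suggests a logarithmic surcharge for two bits as well, but one can do better.

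**Theorem 3.** *For $n\ge2$, $K(n,2)\le n+4\lceil\sqrt{\log n}\,\rceil$.*

The protocol is in Appendix B. It arranges the data in a tree and uses columns of only about $2\sqrt{\log n}$ bits. Many columns then coincide, but Alice feeds earlier outputs into later boxes so that no coincidence affects the two requested bits.

**Theorem 4.** *Suppose that a protocol with $k$ boxes wins the batch $(n\to t)$ RAC with certainty, and that Alice's wiring is linear.*

1. *If $t=2$, then $k\ge n-4+\sqrt{\tfrac23\log n}$.*
2. *If $4\le t<n$, then $k\ge n-t+\tfrac12\log\frac{n-t}2$.*

The proof is in Appendix C. For linear wirings the surcharge is thus $\Theta(\sqrt{\log n})$ for $t=2$, and $\Theta(\log n)$ for each fixed $t\ge4$.

## III. From bits to dits

We now let data and message consist of $d$its, and use the $B_2^d(+)$-box of [5]. After Alice negates her output, this box takes $x\in\mathbb Z_d$ and $y\in\{0,1\}$. It returns a uniform $A\in\mathbb Z_d$ to Alice and $A+xy \bmod d$ to Bob. Let $K_d(n,t)$ be the number of these boxes needed for Bob to learn any $t$ of $n$ $d$its with certainty from a message of $t$ $d$its.

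Records and trees are defined as before. Lemma 1 and equation (1) hold, by the same proofs, with $d^k$ and $d^{n+k}$ in place of $2^k$ and $2^{n+k}$.

**Theorem 5.** *For prime $d$,*
$$K_d(n,t)\le n+t^2\lceil\log_dn\rceil,$$
*and $K_d(n,t)\le n$ if also $d\ge n$. For every $d\ge2$, every $7\le t<n$ and arbitrary wirings,*
$$K_d(n,t)\ge n-t-\log_d4+\frac12\Big(1-\frac1L\Big)\log_d(n-t),\qquad L=\Big\lfloor\frac{t+1}4\Big\rfloor .$$

*Proof.* Sums, gates and openings work over $\mathbb F_d$, with Alice's share of a gate output being $-A$. Put $b=\lceil\log_dn\rceil$. Take a $t\times n$ Vandermonde matrix with distinct nodes in $\mathbb F_{d^b}$, and expand its entries over $\mathbb F_d$. The resulting $H$ has $tb$ rows, and any $t$ columns are independent.

Use (2), selecting each of the $t$ outputs with $tb$ gates. If $d\ge n$, then $H$ has only $t$ rows and no selection is needed. The lower bound is proved in Appendix A. ∎

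## IV. Conclusions and further directions

Access to $t=o(n)$ bits needs asymptotically no more PR boxes than access to one. In the attack of [5], the number of hidden boxes therefore grows very little with the number of key bits that Eve may choose. Certainty does have a price, which is of order $\log n$ for fixed $t\ge7$.

Several cases remain open. For arbitrary wirings and $2\le t\le6$, our lower bound is only $n-1$. For linear wirings, $t=3$ is the only fixed value for which we have not determined the order of the surcharge. The coefficient of $\log n$ grows with $t$ in our upper bound but not in our lower bound. We also do not know the leading constant of $K(n,t)$ when $t$ is proportional to $n$.

Finally, our protocols add the outputs of many boxes, which uses the group structure of the RB$(+)$ of [5]. Their RB$(3)$ is just as good for retrieving one $d$it. It would be interesting to know whether it is worse for two.

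## Appendix A: proof of Theorem 2

We work over $\mathbb Z_d$, which also proves the lower bound of Theorem 5. By (1), $k\ge n-t$, and some $\Lambda=\Lambda_m$ has density $\delta\ge d^{\,n-k-t}$ in $\mathbb Z_d^{2k}$. Each record in $\Lambda$ determines its data $a$.

Let $\pi_j^b$ be the unit vector of port $b$ of box $j$. Given a point $c\in\mathbb Z_d^{2k}$ and signs $\eta_j=\pm1$, define a bipartite graph $\Gamma$ on the boxes. Two boxes $j,l$ of opposite sign are adjacent if both points
$$\omega_{jl}^b=c+\eta_j\pi_j^b+\eta_l\pi_l^b,\qquad b=0,1,$$
belong to $\Lambda$.

### Part I: the graph has no cycle of length at most $2L$

Suppose it has one. The cycle has even length, and its edges give at most $4L\le t+1$ records. Any $t+1$ or fewer distinct strings can be told apart by $t$ coordinates: split them by one coordinate and use induction. So there is a query $S$ that distinguishes all the distinct data belonging to these records.

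No two of the records can then share a leaf of $T=T_{S,m}$. Indeed, by Lemma 1 they would have different data, while Bob would give the same answer on both.

Run $T$ on $c$, which need not belong to $\Lambda$. Color each box $j$ by the port $y_j$ that is read.

*Case 1: some edge of the cycle is monochromatic.* An even cycle has an even number of monochromatic edges, so there are at least two. For each such edge $jl$, the record $\omega_{jl}^{1-y_j}$ differs from $c$ only in unread ports. Two different records therefore lie in the leaf of $c$, a contradiction.

*Case 2: the colors alternate.* Let $j$ be the vertex of the cycle that is read last, let $l,l'$ be its neighbors on the cycle, and put $b=y_j$. Boxes $l$ and $l'$ are read before $j$, at port $1-b$. Until it reaches box $j$, the tree therefore receives the same answers on $\omega_{jl}^b$ and $\omega_{jl'}^b$ as on $c$.

From then on it reads only boxes other than $l$ and $l'$, and on those boxes the two records agree. They reach the same leaf, again a contradiction.

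### Part II: counting edges

We use a convexity count as in [13]. Put $s_j=\pi_j^0-\pi_j^1$, and let $N(w)$ be the number of $j$ with $w+s_j\in\Lambda$. For uniform $w$, the mean of $N(w)$ is $\delta k$.

Choose $c$ and the signs uniformly and independently. If $\eta_j=1$ and $\eta_l=-1$, then $w=c+\pi_j^1-\pi_l^0$ is uniform, and
$$\omega_{jl}^0=w+s_j,\qquad\omega_{jl}^1=w+s_l .$$
Summing over ordered pairs $j\ne l$, the expected number of edges of $\Gamma$ is
$$\tfrac14\,\mathbb E\,[N(N-1)]\ \ge\ \tfrac14\,\delta k(\delta k-1).$$

A graph on $k$ vertices with no cycle of length at most $2L$ has at most $k^{1+1/L}+k$ edges. Otherwise, repeatedly deleting vertices of low degree leaves a nonempty subgraph of minimum degree above $k^{1/L}+1$. More than $k$ non-backtracking walks of length $L$ start at any of its vertices. Two of them end at the same vertex, which gives a short cycle.

By Part I we obtain $\delta k(\delta k-1)\le8k^{1+1/L}$, and so $\delta k\le4k^{(1+1/L)/2}$. Therefore
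$$d^{\,n-k-t}\le4\,k^{-(1-1/L)/2}.$$
Taking logarithms and using $k\ge n-t$ completes the proof. ∎

## Appendix B: proof of Theorem 3

Let $s=\lceil\sqrt{\log n}\,\rceil$. Take $\mathbb F_2^s$ as an alphabet, order it arbitrarily, and order words of equal length lexicographically. Since $2^{s^2}\ge n$, we can index the data by a set $W$ of $n$ nonempty words of length at most $s$ that is closed under taking nonempty prefixes.

For a word $v$, write $v_\ell$ for its $\ell$-th letter and $v|_\ell$ for its prefix of length $\ell$. Its *parent* $v^-$ is obtained by deleting the last letter. Put $a_\emptyset=0$.

For letters $\sigma>\sigma'$, fix a linear form $\phi_{\sigma,\sigma'}$ on $\mathbb F_2^s$ with $\phi_{\sigma,\sigma'}(\sigma+\sigma')=1$. For $\sigma<\sigma'$, let $\phi_{\sigma,\sigma'}=0$. For distinct words $v,w$ of equal length, let $\phi_{v,w}=\phi_{v_\ell,w_\ell}$, where $\ell$ is the first position at which they differ. Let $\phi_{v,v}=0$.

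For $v\in W\cup\{\emptyset\}$ and $w\in W$ of length $\ell$, define
$$G(v,w)=\begin{cases}1+\phi_{v|_\ell,\,w}(v_\ell+w_\ell)&\text{if }\ell\le|v|,\\ 1&\text{if }\ell=|v|+1\text{ and }w^-\ne v,\\ 0&\text{otherwise.}\end{cases}$$
Note that $G(\emptyset,w)=0$. For $v\in W$, put $C(v,w)=G(v,w)+G(v^-,w)$.

### The order of the boxes

Process longer words first. Among words of equal length, those with the smaller parent come first. Among words with the same parent, the larger comes first.

We have $C(v,v)=1+0=1$. Moreover $C(v,w)=0$ whenever $w$ comes after $v$, as the three possible cases show.

- If $|w|<|v|$, the two terms of $C(v,w)$ are identical.
- If $|w|=|v|$ and $w^->v^-$, then $\phi_{v,w}=0$, and both terms equal 1.
- If $w^-=v^-$ and $w<v$, both terms equal 0.

The parties can therefore compute in this order, with one gate per word, the shared bits
$$\tau_v=y_v\Big(a_v+a_{v^-}+\sum_{w\ne v}C(v,w)\,\tau_w\Big).$$
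At no further cost they compute the $2s$ shared bits
$$u_\ell=\sum_{|w|=\ell}\tau_w\quad(1\le\ell\le s),\qquad u^*=\sum_w\tau_w\,w_{|w|}\in\mathbb F_2^s .$$

### Decoding

Suppose Bob wants $a_p$ and $a_q$. Let $U$ be the set of nonempty prefixes of $p$ or $q$. He sets $y_v=1$ exactly for $v\in U$, so $\tau_w=0$ outside $U$. For $v\in U$,
$$a_v+a_{v^-}=\sum_wC(v,w)\,\tau_w .$$
Summing over the nonempty prefixes of $p$ gives
$$a_p=\sum_{w\in U}G(p,w)\,\tau_w .\tag{3}$$

Put $h=\min(|p|,|q|)$ and $\phi=\phi_{p|_h,\,q|_h}$. We claim that for $w\in U$ the bit $G(p,w)+\phi(w_{|w|})$ depends only on $\ell=|w|$. There is something to check only if $U$ has two words of length $\ell$, namely $p|_\ell\ne q|_\ell$. In that case $\phi_{p|_\ell,\,q|_\ell}=\phi$, and both words give $1+\phi(p_\ell)$.

Call this bit $\kappa_\ell$, and put $\kappa_\ell=0$ if $U$ has no word of length $\ell$. Then (3) becomes
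$$a_p=\phi(u^*)+\sum_\ell\kappa_\ell u_\ell .$$
This is a linear form in the $2s$ shared bits with coefficients known to Bob, so $2s$ gates compute it. By symmetry the same holds for $a_q$. Opening the two results wins the RAC with $n+4s$ boxes. ∎

## Appendix C: proof of Theorem 4

Put $e=k+t-n$, which is nonnegative by (1).

### Part I: two bits

The square root comes from the dimension of a space of quadratic forms. A count of this kind underlies the bound on PIR codes due to Rao and Vardy and, independently, Wootters (see [14]).

**Recipes.** Number the boxes in the reverse of the order in which Alice uses them. A *recipe* is a choice of coefficients for which
$$\mu\cdot m+\sum_j\big(z_j'\lambda_j^0+z_j\lambda_j^1\big)$$
does not depend on Alice's outputs. Its *value* is the resulting linear form in $a$.

The coefficient of $A_j$ is $z_j'+z_j+\ell_j$, where $\ell_j$ is a linear form in $\mu,z_1,\dots,z_{j-1}$. Recipes are therefore parametrized freely by $(\mu,z_1,\dots,z_k)\in\mathbb F_2^{k+2}$. The quadratic form
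$$Q_j=z_j(z_j+\ell_j)$$
equals 1 exactly when the recipe uses both ports of box $j$. Call a recipe *legal* if every $Q_j$ vanishes on it. Changing $z_j$ alone changes $Q_j$ by $1+\ell_j$.

Fix a query $\{i,i'\}$, and consider the ports that Bob reads when $a=0$ and all $A_j=0$. Whenever $m$ and these ports vanish, Bob has the same view, so $a_i=a_{i'}=0$. By linearity, $a_i$ and $a_{i'}$ are linear combinations of $m$ and these ports. They thus have legal recipes whose sum is also legal. We call these the recipes *paired* for $\{i,i'\}$.

The value map is therefore onto, and its kernel $D_0$ has dimension $e$. Fix one recipe $v_i$ for each $a_i$. Every recipe for $a_i$ has the form $v_i+w$ with $w\in D_0$. On $E=\mathbb F_2\times D_0$, define
$$Q_j^i(c,w)=Q_j(cv_i+w),\qquad \ell_j^i(c,w)=\ell_j(cv_i+w).$$

**Special and new boxes.** Call box $j$ *special* if the restriction of $Q_j$ to $D_0$ is not in the span of the restrictions of the earlier $Q_l$. There are at most $\binom{e+1}2$ special boxes.

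Call box $j$ *new for $i$* if $Q_j^i$ is not in the span of the earlier $Q_l^i$. Every special box is new for $i$. The quadratic forms on $E$ that vanish at $c=0$ are $c$ times an affine function of $w$, and they form a space of dimension $e+1$. So at most $e+1$ nonspecial boxes are new for $i$.

**Forks.** Choose a set $I$ of at least $n\,2^{-2-\binom{e+1}2}$ indices whose recipes $v_i$ agree in $\mu$ and at all special boxes. Arrange these distinct vectors in a binary tree according to $z_1,z_2,\dots$.

A *fork* at $j$ is a prefix $(\mu,z_1,\dots,z_{j-1})$ that is continued in both ways. Forks occur only at nonspecial boxes. The forms $\ell_j^i$ and $Q_l^i$, for $l<j$, are the same for all indices passing through the fork. The form $Q_j^i$ depends only on the branch. Call a branch *new* if $j$ is new for its indices, and *old* otherwise.

**Lemma 3.** *Suppose $i'$ takes an old branch of a fork at $j$, and $i$ takes the other branch. Then:*

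*(a) $\ell_j=1$ on every legal recipe for $a_i$;*

*(b) $\ell_j=0$ on the recipe for $a_{i'}$ paired for $\{i,i'\}$.*

*Proof.* Let $v_i+w$ be legal. For $l<j$ the forms $Q_l^{i'}=Q_l^i$ vanish at $(1,w)$. The branch of $i'$ is old, so $Q_j^{i'}$ vanishes there too. Thus $Q_j$ vanishes on both $v_i+w$ and $v_{i'}+w$. These vectors agree before $z_j$ and differ at $z_j$, which proves (a).

Now let $v=v_i+w$ and $v'=v_{i'}+w'$ be paired. The vectors $v+v'$ and $w+w'$ agree before $z_j$ and differ at $z_j$. Since $v+v'$ is legal, the forms $Q_l^{i'}$ with $l<j$ vanish at $(0,w+w')$. Hence so does $Q_j^{i'}$.

Thus $Q_j$ vanishes on both $v+v'$ and $w+w'$, so $\ell_j(v+v')=1$. Together with (a), this proves (b). ∎

**Counting paths.** By Lemma 3, the two branches of a fork cannot both be old. Mark one new branch at every fork.

Suppose the path of an index $i_0$ takes old branches at forks $j<j'$. Let $i$ leave this path at $j$, and let $i'$ leave it at $j'$. Let $v_{i'}+w'$ be the recipe for $a_{i'}$ paired for $\{i,i'\}$. Lemma 3(b) at $j$ and Lemma 3(a) at $j'$ give
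$$\ell_j^{i_0}(1,w')=0,\qquad\ell_{j'}^{i_0}(1,w')=1 .$$
These two linear forms on $E$ are therefore different. It follows that a path takes at most $2^{e+1}$ old branches.

A path also takes at most $e+1$ new branches. So it meets at most $h=2^{e+1}+e+1$ forks, and takes at most $e+1$ marked branches. It is determined by the positions of the marked branches in its sequence of forks. Hence
$$|I|\le(h+1)^{e+1}\le2^{(e+1)(e+2)},$$
and
$$\log n\le2+\binom{e+1}2+(e+1)(e+2)\le\tfrac32(e+2)^2 .$$
Since $k=n-4+(e+2)$, this proves the first claim.

### Part II: four or more bits

The set $\Lambda_0$ is a subspace of $\mathbb F_2^{2k}$ of codimension at most $e$, and the data depend linearly on the record in $\Lambda_0$.

If $k>2\cdot4^e$, some three boxes have the same pair of cosets $(\pi_j^0+\Lambda_0,\ \pi_j^1+\Lambda_0)$. Then $\Lambda_0$ contains the six records $\pi_j^b+\pi_l^b$, where $j\ne l$ range over these boxes and $b\in\{0,1\}$. By Lemma 1, each of the six has nonzero data.

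For each $b$, the three records are the nonzero points of a plane. Two data coordinates therefore suffice to distinguish all three from zero. Choose $S$ containing these coordinates for both values of $b$, at most four in all.

On the zero record, Bob reads the same port in two of the three boxes. One of the six records then lies in the same leaf as zero, although it requires a different answer. This contradiction gives $k\le2\cdot4^e$. With $k\ge n-t$, the second claim follows. ∎
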